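# How Much Memory Keeps the Sub-problem Feasible? A Non-monotone Trust Region Technique without Constraint Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The non-monotone trust region algorithm of Wu and Zhou imposes the linearized constraints exactly, so its sub-problem may have no feasible point. We ask when this actually happens. Under the usual boundedness and full rank assumptions, it never happens from a feasible start if the penalty parameter is large. Our main result is that memory can replace a large penalty parameter. Suppose also that the Hessians are uniformly continuous, the reduced model matrices are uniformly positive definite, the non-monotone weights stay away from zero, and the steps have length at most a small $\delta$. Then, for every positive penalty parameter, memory $N\ge\log_2(\ln\varepsilon/\ln\delta)$ keeps all sub-problems feasible until the Kuhn–Tucker residual is at most $\varepsilon$. An example shows that this memory bound is sharp up to an additive constant 2.

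**Keywords:** Non-monotone; Trust Region Methods; Incompatible Sub-problem; Fletcher's Merit Function; Complexity

## 1. Introduction

Our subject is the problem

$$\min_{x\in R^n} f(x)\qquad s.t.\quad h(x)=0, \tag{1}$$

with twice continuously differentiable $f:R^n\to R$ and $h:R^n\to R^m$, $m\le n$.

The most direct trust region method for (1) minimizes a quadratic model over the intersection of a ball with the linearized constraints. This intersection can be empty. Established methods therefore relax the constraints [1–5], call a restoration phase [6,7], or make every iterate feasible [8].

Wu and Zhou [9] proposed an algorithm with none of these safeguards. It uses Fletcher's merit function [10] and the reference value of Ahookhosh and Amini [11], which mixes the current merit value with the maximum over the last $N+1$ values introduced by Grippo et al. [12]. The analysis in [9] takes the solvability of the sub-problem for granted and quotes estimates proved for relaxed sub-problems. We ask whether the algorithm needs the relaxation that it omits, and whether its memory $N$ affects the answer.

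Under the assumptions of Section 3 we prove the following.

- With a large penalty parameter, a nearly feasible start and a suitable first radius, every sub-problem is feasible, whatever the memory (Theorem 1).
- With any positive penalty parameter, every sub-problem is feasible until the residual falls to $(C\delta)^{2^{N+1}}$, where $\delta$ bounds the accepted steps (Theorem 2). Each unit of memory thus squares the guaranteed accuracy. This needs a feasible start, uniformly continuous Hessians, uniformly positive definite reduced model matrices, and weights bounded away from zero.
- The exponent $2^{N+1}$ is attained by a problem on the unit circle (Theorem 3).

If the weights also stay away from one, a simple rule for resetting the memory gives termination after $O(\varepsilon^{-2})$ accepted steps in Theorems 1 and 2.

The closest work we know is that of Bai and Mei [13]. They observed that unrelaxed steps stay quadratically close to the feasible set, a fact that we also use. Their method has no trust region, uses a multiple of the identity as model matrix, and has an $O(\varepsilon^{-4})$ bound with a step size tied to the target accuracy. Goyens, Eftekhari and Boumal [14] reach $O(\varepsilon^{-2})$ by minimizing Fletcher's function with a sufficiently large penalty parameter. In Theorem 2 the parameter may be so small that the solution is a saddle point of that function. Ulbrich and Ulbrich [15] need no penalty function, but use relaxed steps and a separate test on infeasibility. The idea that an earlier decrease can pay for later increases during fast convergence comes from work on the Maratos effect [16,17]. To our knowledge, its effect on the feasibility of the sub-problem has not been studied.

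Section 2 states the algorithm, Section 3 contains the results and proofs, and Section 4 concludes.

## 2. Algorithm

Norms are Euclidean, and a subscript $k$ denotes evaluation at $x_k$. Write $g=\nabla f$, $A=(\nabla h_1,\dots,\nabla h_m)$ and

$$\lambda=-(A^TA)^{-1}A^Tg,\qquad p=g+A\lambda,\qquad \chi=\|h\|+\|p\|. \tag{2}$$

Thus $p$ is the projection of $g$ onto the null space of $A^T$, and $\chi$ is the Kuhn–Tucker residual. The multiplier is printed with the opposite sign in [9]; the sign in (2) is the one that its merit function requires.

The trial step $d_k$ is a global solution of

$$\min\ q_k(d)=p_k^Td+\tfrac12d^TB_kd\qquad s.t.\quad h_k+A_k^Td=0,\quad \|d\|\le\Delta_k, \tag{3}$$

where $B_k$ is symmetric. Using $g_k$ instead of $p_k$, as in [9], only adds a constant on the feasible set. The shortest solution of the linear constraints is $\hat d_k=-A_k(A_k^TA_k)^{-1}h_k$, so (3) is feasible exactly when $\|\hat d_k\|\le\Delta_k$.

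The merit function is

$$\Phi(x,\sigma)=\ell(x)+\sigma\|h(x)\|^2,\qquad \ell=f+\lambda^Th. \tag{4}$$

Put $\Phi_k=\Phi(x_k,\sigma_k)$, where $\sigma_k$ is the value after Step 3 below. The reference value is

$$\bar R_k=\eta_k\Phi_{l(k)}+(1-\eta_k)\Phi_k,\qquad \Phi_{l(k)}=\max_{0\le j\le m(k)}\Phi_{k-j}, \tag{5}$$

where $\eta_k\in[\eta_{\min},\eta_{\max}]\subseteq[0,1]$, $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,N\}$. In particular, $\Phi_k\le\bar R_k\le\Phi_{l(k)}$. Since $h_k+A_k^Td_k=0$, the predicted reduction and the ratio of [9] become

$$Pred_k=-q_k(d_k)+\sigma_k\|h_k\|^2,\qquad \rho_k=\frac{\bar R_k-\Phi(x_k+d_k,\sigma_k)}{Pred_k}. \tag{6}$$

The following is the algorithm of [9], with its possible failure made explicit.

**Algorithm 1**

**Step 1** Choose $x_0$, $B_0$, positive $\Delta_0,\sigma_0,\theta$, an integer $N\ge0$, and $0<\varepsilon<1$, $0<\mu_1\le\mu_2<1$, $0<\gamma_1\le\gamma_2<1$. Put $k=0$.

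**Step 2** If $\chi_k\le\varepsilon$, *terminate*. Otherwise, if (3) is infeasible, *break down*.

**Step 3** Obtain $d_k$ from (3). If $q_k(d_k)>\frac12\sigma_k\|h_k\|^2$, replace $\sigma_k$ by $\theta+2q_k(d_k)/\|h_k\|^2$.

**Step 4** If $\rho_k\ge\mu_1$, accept the step and put $x_{k+1}=x_k+d_k$. Otherwise reject it and put $x_{k+1}=x_k$.

**Step 5** Choose

$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\infty), & \rho_k\ge\mu_2,\\ [\gamma_2\Delta_k,\Delta_k], & \mu_1\le\rho_k<\mu_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k], & \rho_k<\mu_1.\end{cases} \tag{7}$$

**Step 6** Choose $B_{k+1}$, put $\sigma_{k+1}=\sigma_k$, increase $k$ by one and go to Step 2.

The conditions on $m(k)$ allow the memory to go unused. Where memory matters, we fix $\tau\in(0,\infty]$ and take

$$m(k)=\begin{cases}\min\{m(k-1)+1,N\}, & \chi_k\le\tau\chi_{k-1},\\ 0, & \text{otherwise}.\end{cases} \tag{8}$$

The value $\tau=\infty$ gives the customary rule $m(k)=\min\{k,N\}$.

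## 3. Convergence Analysis

We assume (H1)–(H4) throughout, and (H5) only where stated.

**Assumptions**

**(H1)** A set $\Omega$, not necessarily convex, contains $x_0$ and all segments $[x_k,x_k+d_k]$.

**(H2)** $A(x)$ has rank $m$ on $\Omega$.

**(H3)** The functions $f$ and $h$, their first and second derivatives, and $(A^TA)^{-1}$ are bounded on $\Omega$.

**(H4)** $\|B_k\|\le b$ for all $k$.

**(H5)** The second derivatives of $f$ and $h$ are uniformly continuous on $\Omega$. There is $\beta\in(0,1]$ with $w^TB_kw\ge\beta\|w\|^2$ whenever $A_k^Tw=0$.

Constants may depend on the dimensions, on the bounds and moduli of continuity in these assumptions, and on $\theta,\mu_i,\gamma_i,\eta_{\min},\eta_{\max},\tau$. They never depend on $N$ or $\varepsilon$. They depend on $\sigma_0$ or $\Delta_0$ only where we say so.

We say that iteration $k$ *has room* if $\Delta_k\ge2\|\hat d_k\|$. Such an iteration cannot break down.

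**Lemma 1.** Let a superscript $+$ denote evaluation at $x_k+d_k$. There is a constant $c\ge\max\{1,b\}$ such that

$$c^{-1}\|h_k\|\le\|\hat d_k\|\le c\|h_k\|,\qquad \|h^+\|\le c\|d_k\|^2, \tag{9}$$

$$\|\lambda^+-\lambda_k\|+\|p^+-p_k\|+\|A^+-A_k\|\le c\|d_k\|, \tag{10}$$

$$|\ell^+-\ell_k-q_k(d_k)|\le c\|d_k\|^2, \tag{11}$$

$$Pred_k\ge\tfrac12\sigma_k\|h_k\|^2. \tag{12}$$

If iteration $k$ has room, then

$$Pred_k\ge\tfrac12\|p_k\|\min\{\Delta_k/2,\ \|p_k\|/c\}-c^3\|h_k\|^2. \tag{13}$$

Every trial step has $Pred_k>0$ and

$$1-\rho_k\le\frac{c\|d_k\|^2+\sigma_kc^2\|d_k\|^4}{Pred_k}. \tag{14}$$

Finally, $\sigma_0\le\sigma_k\le\max\{\sigma_0,c^3+\theta\}$. The penalty parameter changes at most $1+c^3/\theta$ times, and never changes if $\sigma_0\ge c^3$.

**Proof.** The first part of (9) follows from (H3) and $h_k=-A_k^T\hat d_k$. The second is Taylor's theorem with $h_k+A_k^Td_k=0$. The derivatives of $\lambda$, $p$ and $A$ are bounded on $\Omega$, which gives (10).

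The function $L_k=f+\lambda_k^Th$ has value $\ell_k$ and gradient $p_k$ at $x_k$, and its Hessian is bounded on $\Omega$. Since $\lambda$ is bounded and

$$\ell^+=L_k(x_k+d_k)+(\lambda^+-\lambda_k)^Th^+,$$

we obtain (11). Fix $c$ so that (9)–(11) hold.

Because $p_k^T\hat d_k=0$,

$$q_k(d_k)\le q_k(\hat d_k)\le\tfrac12c\|\hat d_k\|^2\le\tfrac12c^3\|h_k\|^2 .$$

An update in Step 3 therefore requires $h_k\ne0$ and $\sigma_k<c^3$. It raises the parameter by more than $\theta$, to at most $c^3+\theta$. This proves the claims on $\sigma_k$, and Step 3 enforces (12).

For (13) we may assume $p_k\ne0$. Let $s$ be the minimum in (13). The point $\hat d_k-sp_k/\|p_k\|$ is feasible for (3), so

$$q_k(d_k)\le-s\|p_k\|+\tfrac12c(s^2+\|\hat d_k\|^2)\le-\tfrac12s\|p_k\|+c^3\|h_k\|^2.$$

Positivity of $Pred_k$ follows from (12) if $h_k\neq0$, and from (13) otherwise. Lastly, $\bar R_k\ge\Phi_k$ and

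$$\Phi_k-\Phi(x_k+d_k,\sigma_k)=Pred_k-(\ell^+-\ell_k-q_k(d_k))-\sigma_k\|h^+\|^2$$

give (14). ∎

Put $\kappa=2c/\gamma_1$, and fix $r>0$ with $4c^3r\le\gamma_2^2$ and $4c^2\kappa^4r^2\le1-\mu_1$. Define

$$S=\frac{2c\kappa^2}{1-\mu_1},\qquad \sigma^*=\max\Big\{c^3,\ 2S,\ 4r^{-2}\sup_\Omega|\ell|\Big\}. \tag{15}$$

**Lemma 2.** Iteration $k+1$ has room in each of the following cases:

(a) $d_k$ is accepted and $\|h_{k+1}\|\le r$;

(b) $d_k$ is rejected, $\|h_k\|\le r$ and $Pred_k\ge S\|h_k\|^2$.

**Proof.** In case (a), (9) and (7) give

$$4\|\hat d_{k+1}\|^2\le4c^2\|h_{k+1}\|^2\le4c^3r\|d_k\|^2\le\gamma_2^2\Delta_k^2\le\Delta_{k+1}^2.$$

In case (b), suppose that there is no room. Then $\gamma_1\Delta_k\le\Delta_{k+1}<2\|\hat d_k\|$, so $h_k\ne0$ and $\|d_k\|\le\kappa\|h_k\|$. By (12) and (14),

$$1-\rho_k\le c\kappa^2/S+2c^2\kappa^4r^2\le1-\mu_1.$$

This contradicts the rejection. ∎

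**Lemma 3.** Suppose that trial steps are computed at iterations $0,\dots,T-1$, all of which have room.

(a) At most $O((N+1)\varepsilon^{-2})$ of these steps are accepted.

(b) If $\eta_{\max}<1$ and (8) is used with $\tau\le(1-\eta_{\max})/2$, at most $O(\varepsilon^{-2})$ are accepted.

Here the constants may depend on $\sigma_0$ and $\Delta_0$. If $\Delta_{k+1}\le\gamma_3\Delta_k$ for a fixed $\gamma_3\ge1$, bounds of the same order hold for $T$. In any case, a run in which every iteration has room terminates.

**Proof.** One of $\|h_k\|$ and $\|p_k\|$ is at least $\chi_k/2$. Hence (12) and (13) give

$$\chi_k\min\{\Delta_k,\chi_k\}\le C_1Pred_k.$$

If $\Delta_k\le\varepsilon$, then $\chi_k>\varepsilon$ and (14) imply $1-\rho_k\le C_2\Delta_k/\varepsilon$. The radius is therefore not reduced when $\Delta_k\le\varepsilon\min\{1,(1-\mu_2)/C_2\}$. By (7), $\Delta_k\ge\varepsilon/C_3$ for all $k\le T$. Thus, for a constant $\alpha>0$,

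$$\mu_1Pred_k\ge\alpha\varepsilon\chi_k>\alpha\varepsilon^2\qquad(k<T). \tag{16}$$

By (H3) and Lemma 1, all merit values lie in an interval of some fixed length $W$.

(a) Split the iterations into at most $2+c^3/\theta$ stretches on which $\sigma_k$ is constant. Within a stretch, an accepted step gives $\Phi_{k+1}\le\Phi_{l(k)}-\alpha\varepsilon^2$, and a rejected step gives $\Phi_{k+1}=\Phi_k$. Hence $\Phi_{l(k)}$ is non-increasing there.

If $d_k$ is accepted, all later merit values of the stretch are at most $\Phi_{l(k)}-\alpha\varepsilon^2$. So is $\Phi_{l(k+N+1)}$, provided $k+N+1$ belongs to the stretch. A stretch therefore contains at most $(N+1)(1+W/(\alpha\varepsilon^2))$ accepted steps.

(b) Start a new block at $k=0$ and whenever $\chi_k>\tau\chi_{k-1}$. A block $k,\dots,k+\nu-1$ has $m(k)=0$ and $\chi_k>\tau^{1-\nu}\varepsilon$, so $\nu=O(\ln(2/\varepsilon))$. Set aside the last block and the boundedly many blocks with $\sigma_{k+\nu}\ne\sigma_k$.

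In any other block, put $D_j=\Phi_k-\Phi_{k+j}$. As in (a), $\Phi_{l(k+j)}\le\Phi_k$, so (5) gives $D_{j+1}\ge(1-\eta_{\max})D_j\ge0$ for $j<\nu$. A rejection ends its block. Hence either the block is a single rejected step and $D_1=0$, or its first step is accepted and (16) gives

$$D_\nu\ge(1-\eta_{\max})^{\nu-1}\alpha\varepsilon\chi_k\ge2^{\nu-1}\alpha\varepsilon^2\ge\nu\alpha\varepsilon^2.$$

Each block set aside changes the merit value by at most $W$. Summation proves (b).

If $T_a$ steps are accepted, the growth bound yields $\varepsilon/C_3\le\Delta_T\le\Delta_0\gamma_3^{T_a}\gamma_2^{T-T_a}$, which bounds $T$. Without the growth bound, an infinite run would end in rejections only, contradicting $\Delta_k\ge\varepsilon/C_3$. ∎

The next three lemmas assume (H5). Put

$$K=\max\{2c(S+c^3),\ 64c^3/\beta\},\qquad c_1=6c^2/\beta,\qquad \Gamma=(K+1)c\,c_1^2.$$

Call $x_k$ *tangential* if $\|p_k\|>K\|h_k\|$, and *normal* otherwise. Lemma 2(b) will protect the tangential iterates, and the memory will protect the normal ones.

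**Lemma 4.** Under (H5), every trial step satisfies

$$p_k^Td_k\le-\tfrac12\beta\|d_k\|^2+3c^2\|d_k\|\|h_k\|,\qquad \|d_k\|\le c_1\chi_k. \tag{17}$$

**Proof.** Write $t=\|d_k\|$ and $d_k=\hat d_k+w$. Then $A_k^Tw=0$ and $\|w\|^2=t^2-\|\hat d_k\|^2$, so

$$d_k^TB_kd_k\ge\beta(t^2-\|\hat d_k\|^2)-2ct\|\hat d_k\|-c\|\hat d_k\|^2\ge\beta t^2-4ct\|\hat d_k\|.$$

Together with $q_k(d_k)\le\frac12c\|\hat d_k\|^2$ and (9), this gives the first inequality. That inequality implies $\frac12\beta t\le\|p_k\|+3c^2\|h_k\|\le3c^2\chi_k$. ∎

An accepted step need not go downhill. The next lemma shows that a short step into the normal region does.

**Lemma 5.** Under (H5), there is $\delta_1>0$ with the following property. If $x_i$ is tangential, $x_{i+1}$ is normal and $t=\|d_i\|\le\delta_1$, then

$$\ell_i-\ell_{i+1}\ge\beta t^2/8.$$

**Proof.** The two points differ, so $x_{i+1}=x_i+d_i$. Take $\delta_1\le1/K$. By (9) and (10),

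$$\|p_{i+1}\|\le Kct^2\le ct,\qquad K\|h_i\|<\|p_i\|\le2ct.$$

Let $\varphi(s)=L_i(x_i+sd_i)$, with $L_i$ as in Lemma 1. Then $\varphi(0)=\ell_i$ and $|\ell_{i+1}-\varphi(1)|\le c^2t^3$. By (17),

$$\varphi'(0)=p_i^Td_i\le-\tfrac12\beta t^2+6c^3t^2/K.$$

Since $\|A_{i+1}^Td_i\|\le\|h_i\|+ct^2$,

$$\varphi'(1)=p_{i+1}^Td_i+(\lambda_i-\lambda_{i+1})^TA_{i+1}^Td_i\le Kct^3+2c^2t^2/K+c^2t^3.$$

By (H5), $|\varphi''(s)-\varphi''(0)|\le\omega(t)t^2$ on $[0,1]$, for a fixed non-decreasing function $\omega$ that tends to zero at $0$. Integration by parts gives

$$\varphi(1)-\varphi(0)=\frac{\varphi'(0)+\varphi'(1)}2+\int_0^1\big(\tfrac12-s\big)\big(\varphi''(s)-\varphi''(0)\big)\,ds.$$

Consequently

$$\ell_{i+1}-\ell_i\le t^2\Big[-\frac\beta4+\frac{4c^3}K+(Kc+2c^2)t+\omega(t)\Big].$$

Here $4c^3/K\le\beta/16$. For small $\delta_1$, the last two terms also sum to at most $\beta/16$. ∎

**Lemma 6.** Assume (H5), (8), $\eta_{\min}>0$ and $\sigma_0\le\sigma^*$. There is $\delta_2>0$ with the following property. Let $x_i$ be tangential with $t=\|d_i\|\le\delta_2$, and let $x_{i+1},\dots,x_{i+j}$ be normal, where $1\le j\le N+1$. Then:

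(a) $\Gamma\chi_{i+j}\le(\Gamma t)^{2^j}$;

(b) if $j\le N$ and a trial step is computed at iteration $i+j$, it is accepted.

**Proof.** Take $\delta_2\le\delta_1$ with $\Gamma\delta_2\le\min\{\tau,1/2\}$. Put $k=i+j$ and argue by induction on $j$. The step $d_i$ is accepted because $x_{i+1}\neq x_i$, and $d_{i+1},\dots,d_{k-1}$ are accepted by the induction hypothesis. For $i\le s<k$, normality of $x_{s+1}$, (9) and (17) give

$$\chi_{s+1}\le(K+1)c\|d_s\|^2\le\Gamma\min\{\|d_s\|,\chi_s\}^2.$$

Thus $\Gamma\chi_{i+1}\le(\Gamma t)^2$ and $\Gamma\chi_{s+1}\le(\Gamma\chi_s)^2$, which proves (a). The same inequality gives

$$\chi_{s+1}\le\Gamma t\,\chi_s\quad(i\le s<k),\qquad \sum_{s=i+1}^k\chi_s^2\le2\Gamma^2t^4. \tag{18}$$

Now let $j\le N$. By (18), rule (8) makes no reset at $i+1,\dots,k$, so $m(k)\ge j$. Hence $\Phi_{l(k)}\ge\Phi_i\ge\ell_i$, and

$$\bar R_k\ge\eta_k\ell_i+(1-\eta_k)\ell_k.$$

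For $i<s\le k$, (11) and (17) show that $q_s(d_s)$ and $\ell(x_s+d_s)-\ell_s$ are $O(\chi_s^2)$. By (18), both $\ell_k$ and $\ell(x_k+d_k)$ differ from $\ell_{i+1}$ by $O(t^4)$. Since $\sigma_k\le\sigma^*+\theta$, the quantities $Pred_k$ and $\sigma_k\|h(x_k+d_k)\|^2$ are $O(t^4)$ as well. None of these constants depends on $j$.

Lemma 5 now gives, for a constant $C_4$,

$$\bar R_k-\Phi(x_k+d_k,\sigma_k)-\mu_1Pred_k\ge\eta_k(\ell_i-\ell_{i+1})-C_4t^4\ge\tfrac18\eta_{\min}\beta t^2-C_4t^4.$$

This is non-negative if also $\delta_2^2\le\eta_{\min}\beta/(8C_4)$, which proves (b). ∎

**Theorem 1.** Let $\sigma_0\ge\sigma^*$, $\|h_0\|\le r/2$ and $\Delta_0\ge2\|\hat d_0\|$. The last two conditions hold automatically if $x_0$ is feasible. Then, for every admissible choice of $N$, $m(k)$ and $\eta_k$, Algorithm 1 does not break down, and it terminates within the bounds of Lemma 3.

**Proof.** By Lemma 1, $\sigma_k=\sigma_0$ throughout. The acceptance test then gives $\Phi(x_k,\sigma_0)\le\Phi_0$ for every iterate, so

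$$\|h_k\|^2\le\|h_0\|^2+2\sigma_0^{-1}\sup_\Omega|\ell|\le r^2.$$

By (12) and (15), $Pred_k\ge S\|h_k\|^2$. Lemma 2 shows that every iteration has room, and Lemma 3 applies. ∎

**Theorem 2.** Assume (H5), rule (8) and $\eta_{\min}>0$. There is a constant $C$ such that the following holds for every $\sigma_0>0$. If $h(x_0)=0$, all accepted steps have length at most $\delta$, and

$$(C\delta)^{2^{N+1}}\le\varepsilon, \tag{19}$$

then Algorithm 1 does not break down, and it terminates within the bounds of Lemma 3.

**Proof.** Take $C=\max\{\Gamma,1/\delta_2,\sqrt{c/r}\}$. By Theorem 1 we may assume $\sigma_0\le\sigma^*$. Since $\varepsilon<1$, (19) gives $C\delta<1$. Hence $\delta\le\delta_2$, and every iterate has $\|h_k\|\le c\delta^2\le r$.

Iteration $0$ has room. Suppose that iteration $k$ has room and does not terminate. We show that iteration $k+1$ has room.

*Case 1: $x_k$ is tangential.* The minimum in (13) is at least $\|h_k\|/c$, so

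$$Pred_k\ge\Big(\frac K{2c}-c^3\Big)\|h_k\|^2\ge S\|h_k\|^2.$$

Lemma 2 applies whether $d_k$ is accepted or rejected.

*Case 2: $x_k$ is normal.* The point $x_0$ is tangential, because $h_0=0$ and $\chi_0>0$. Let $i<k$ be the last index at which $x_i$ is tangential. If $k\ge i+N+1$, then Lemma 6(a) and (19) give $\chi_{i+N+1}\le\varepsilon$, and the algorithm would have terminated. Hence $k\le i+N$. By Lemma 6(b), $d_k$ is accepted, and Lemma 2(a) applies.

Thus every iteration has room, and Lemma 3 completes the proof. ∎

**Remark 1.** The step bound can be enforced by keeping $\Delta_k\le\delta$, which (7) permits. Suppose further that $\Omega=\{x:\|h(x)\|\le R\}$ is compact for some $R>0$, and that $A$ has rank $m$ on it. For $\delta\le1$ and $x_k\in\Omega$, Taylor's theorem gives

$$\|h(x_k+sd_k)\|\le(1-s)\|h_k\|+Ms^2\delta^2\qquad(0\le s\le1),$$

with $M$ independent of $\delta$. If $h_0=0$ and $M\delta^2\le R$, induction shows that $\|h\|\le M\delta^2$ on every segment. So (H1)–(H3) and the continuity in (H5) hold automatically for small $\delta$.

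To show that (19) is sharp, let $x=(u,v)$ and consider

$$f=\tfrac12\zeta u^2+a(u^2+v^2-1)^2,\qquad h=u^2+v^2-1,\qquad B_k=\mathrm{diag}(\zeta,0), \tag{20}$$

where $a>0$ and $0<\zeta\le1$. The point $(0,1)$ is a nondegenerate global minimizer, and $B_k$ gives the exact reduced Hessian there.

**Theorem 3.** Apply Algorithm 1 to (20) with $0<\sigma_0<a$, $0<\delta\le1/2$, $x_0=(\delta,1)/\sqrt{1+\delta^2}$ and $\Delta_0=\delta$. Then (H1)–(H5) hold with $\Omega=[0,\frac12]\times[\frac12,2]$ and $\beta=\zeta/2$, and all steps have length at most $\delta$. For all admissible weights, windows and radii:

(a) If $\zeta=1$ and $\varepsilon<(\delta/3)^{2^{N+1}}$, the algorithm breaks down.

(b) If $\zeta=\mu_1\sigma_0\delta^2\le1$, $a\delta^4\le\mu_1\sigma_0$ and $\varepsilon<\min\{\zeta\delta/2,\delta^2\}$, it breaks down for every $N$. Hence $C$ in Theorem 2 cannot be chosen independently of $\beta$.

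**Proof.** Define

$$z_j=\big(0,\sqrt{1+e_j}\big),\qquad e_1=\delta^2,\qquad e_{j+1}=\frac{e_j^2}{4(1+e_j)}.$$

At $z_j$ we have $h=e_j$ and $g=2ahA$. Therefore $\lambda=-2ah$, $p=0$, and

$$\chi(z_j)=e_j,\qquad \Phi(z_j,\sigma_0)=-(a-\sigma_0)e_j^2. \tag{21}$$

These merit values are negative and strictly increasing in $j$.

At $x_0=(u_0,v_0)$ we have $h_0=0$ and $\chi_0=\zeta u_0v_0\ge\zeta\delta/2$. Sub-problem (3) minimizes $\zeta(u_0d_u+d_u^2/2)$ subject to $u_0d_u+v_0d_v=0$ and $\|d\|\le\delta$. Its solution $(-u_0,u_0^2/v_0)$ has length $\delta$ and leads to $z_1$. Since $Pred_0=\Phi_0=\zeta u_0^2/2$, (21) gives $\rho_0>1$, and the step is accepted.

At $z_j$ the linear constraint fixes $d_v=-e_j/(2\sqrt{1+e_j})$, and the model is $\zeta d_u^2/2$. Whenever (3) is feasible, its unique solution therefore leads to $z_{j+1}$, has length less than $\delta$, and has model value zero. The penalty parameter never changes, and $Pred_k=\sigma_0e_j^2$.

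All segments lie in $\Omega$. The reduced model matrix equals $\zeta v_0^2\ge\zeta/2$ at $x_0$ and $\zeta$ at each $z_j$. This verifies the assumptions.

(a) From $e_{j+1}\ge e_j^2/9$ we get $e_j\ge9(\delta/3)^{2^j}$. So none of $x_0,z_1,\dots,z_{N+1}$ passes the termination test. For $k>N$ the window in (5) excludes the index $0$. By (21), we then have $\bar R_k=\Phi_k$ and $\rho_k<0$. Thus the iterates never get beyond $z_{N+1}$, and the radius shrinks geometrically until (3) is infeasible.

(b) Neither $x_0$ nor $z_1$ passes the termination test. Every trial step from $z_1$ satisfies

$$\rho_k\le\frac{\Phi_0+ae_2^2}{\sigma_0e_1^2}\le\frac{\zeta\delta^2/2+a\delta^8/16}{\sigma_0\delta^4}\le\frac9{16}\mu_1.$$

All these steps are rejected, and breakdown follows as in (a). The bounds in (H3) and (H4) and the moduli of continuity are uniform for $\zeta\le1$. A constant $C$ independent of $\beta$ would therefore give a contradiction on taking $\delta<1/C$ small and then $N$ large. ∎

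**Corollary 1.** In the setting of Theorem 2, let $\delta\le\min\{C^{-2},1/3\}$ and

$$\Lambda=\log_2\frac{\ln\varepsilon}{\ln\delta}.$$

Memory $N\ge\Lambda$ excludes breakdown for every $\sigma_0>0$. If $N<\Lambda-2$, breakdown occurs in the example of Theorem 3 with $\zeta=1$.

**Proof.** If $N\ge\Lambda$, then $(C\delta)^{2^{N+1}}\le\delta^{2^N}\le\varepsilon$. If $N<\Lambda-2$, then $\varepsilon<\delta^{2^{N+2}}\le(\delta/3)^{2^{N+1}}$. Apply Theorems 2 and 3(a). ∎

**Remark 2.** Memory is needed only because $B_k$ is an approximation. Suppose that $B_k=\nabla^2L_k(x_k)$, the second derivatives are uniformly continuous, $h_0=0$, and accepted steps have length at most $\delta$. With $t=\|d_k\|$, the right side of (11) improves to $(\omega(t)+c^2t)t^2$. In the proof of Lemma 2(b), the term $c\kappa^2/S$ can then be replaced by $2\kappa^2(\omega(t)+c^2t)/\sigma_0$, where $t\le\kappa c\delta^2$. So there is no breakdown for any $N$, once $\delta$ is small enough in terms of $\sigma_0$.

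## 4. Conclusions

Under our assumptions, the unrelaxed sub-problem of Wu and Zhou can be used as it stands from a feasible starting point. A large penalty parameter keeps it feasible. With short steps and uniformly positive definite reduced models, a memory of about $\log_2\ln(1/\varepsilon)$ does the same for any positive penalty parameter, and this amount is necessary in general. On problem (20) with $\zeta=1$, the memory decides whether the algorithm reaches the requested accuracy at all.

The constants $\sigma^*$ and $C$ depend on the problem, and we make no claim for starting points far from the feasible set. It remains open whether a similar memory bound holds with inequality constraints.
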